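\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathcal{P}}
\newcommand\QQ{\mathcal{Q}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\opt}{opt}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Hardness of computing small solutions of polyhedral convex set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
L\"ohne's method for polyhedral convex set optimization computes one minimizer for each of the $N$ vertices of the upper image, although far fewer can suffice. We prove that, for all fixed $k\ge2$ and $\delta>0$, it is NP-hard to distinguish problems having a solution with at most $k$ elements from problems in which every solution has at least $N^{1-1/k-\delta}$ elements. This holds for values in $\R^2$, the ordering cone $\R^2_+$ and a graph given by explicit inequalities, where the number of variables is part of the input. Methods restricted to polynomially many calls of a separation oracle need $\Omega(N/\log N)$ elements in the worst case, even if a solution with two elements exists.
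\end{abstract}

\section{Introduction}

A solvable linear program is solved by a single point. A solution of a bounded vector linear program needs one point for every vertex of the upper image, since each point has only one outcome. In set optimization the outcome of a point is a set, and one such set can contain many vertices. L\"ohne and Schrage took advantage of this in their algorithm \cite[Section 4]{LS}. For points $x_i$ belonging to vertices $y_i$, they proposed the rule:
\begin{quotation}
{\em ``If $y_j\in F(x_i)$ for $j$ with $i<j\le k$ then skip all commands in iteration $j$.''}
\end{quotation}
The general solution method of L\"ohne \cite{L} computes a minimizer for every vertex. We ask how much shorter its output can be made, by this rule or by any other efficient procedure.

Let $F:\R^n\rightrightarrows\R^q$ be \emph{polyhedral convex}, which means that $\gr F=\{(x,y)\mid y\in F(x)\}$ is a convex polyhedron. Let $C\subseteq\R^q$ be a polyhedral convex cone, which we always take to be free of lines. We study the problem
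\begin{equation}\label{eq:p}\tag{P}
\min F(x)+C\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
in which larger sets are better. Its \emph{upper image} is $\PP=C+\bigcup_{x\in\R^n}F(x)$. Except in Section \ref{sec:unb}, the problem is assumed to be feasible and \emph{bounded}, so that
\[
\PP=\conv\{y^1,\dots,y^N\}+C,
\]
where $y^1,\dots,y^N$ are the vertices of $\PP$. A point $\bar x\in\dom F=\{x\mid F(x)\ne\emptyset\}$ is a \emph{minimizer} if no $x$ satisfies $F(x)+C\supsetneq F(\bar x)+C$. A finite set $S\subseteq\dom F$ is an \emph{infimizer} if
\[
\PP=C+\conv\bigcup_{x\in S}F(x),
\]
and an infimizer consisting of minimizers is a \emph{solution}. We write $\opt(F)$ for the smallest number of elements of a solution. The method of \cite{L} guarantees $N$ elements.

In the first part of this paper, Sections \ref{sec:pierce} and \ref{sec:upper}, we express $\opt(F)$ as a covering number and collect what can be done in polynomial time when the vertices of $\PP$ and inequalities for the graph of $F(\cdot)+C$ are given. One linear program decides whether $\opt(F)=1$, and a solution with $O(\opt(F)\,N/\log N)$ elements can always be found.

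The second part, Sections \ref{sec:hard}, \ref{sec:unb} and \ref{sec:oracle}, contains the lower bounds. In all of them the number $n$ of variables is allowed to grow. The main result is Theorem \ref{thm:main}. For fixed $k\ge2$ and $\delta>0$, it is NP-hard to distinguish between
\[
\opt(F)\le k\qquad\text{and}\qquad\opt(F)\ge N^{1-1/k-\delta},
\]
already for $q=2$ and $C=\R^2_+$. Thus, unless $\mathrm P=\mathrm{NP}$, the promise of a solution with two elements does not enable a polynomial-time method to get below $N^{1/2-\delta}$ elements. Moreover, the exponent $1$ in the guarantee of \cite{L} cannot be lowered uniformly for problems with constant $\opt(F)$. In our instances the upper image is known in advance and a minimizer is obtained from one linear program of polynomial size, so the whole difficulty lies in choosing minimizers that fit together. For $q=3$ the result carries over to the directions in a solution of an unbounded problem. For methods which see the graph only through polynomially many calls of a separation oracle, we prove an unconditional lower bound of order $N/\log N$ with $\opt(F)\le2$.

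The solution concept goes back to Heyde and L\"ohne \cite{HeL}. Its polyhedral form is from \cite{LS}, and the version for unbounded problems is from \cite{HyL,Lex}. For the background in set optimization, see \cite{HHLRS}.

We are not aware of earlier hardness results for the size of a solution of \eqref{eq:p}. The closest results concern the task of splitting a family of constraints into few feasible parts. NP-hardness for problems of this kind appears in polyhedral separation \cite{Meg}, in the partition of linear systems \cite{AM} and in finite adaptability \cite{BC}. Lower bounds on the size of computable approximation sets in parametric optimization can be found in \cite{HHRT}. The strongest bounds we know of come from coloring, which is a special case of our problem by Remark \ref{rem:col}. It is NP-hard to distinguish graphs on $N$ nodes with chromatic number at most $N^\delta$ from those with chromatic number at least $N^{1-\delta}$ \cite{FK,Z}. There the optimum is polynomially large in both cases. For $2$-colorable hypergraphs, Khot and Saket \cite{KS} rule out $2^{(\log N)^{c}}$ colors for some small $c>0$, provided NP has no quasi-polynomial algorithms. Theorem \ref{thm:main} has a constant optimum and a polynomial gap at the same time. It gives no new bound for coloring, because the conflicts between our vertices are described implicitly by a linear system.

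Our reduction uses three published results, which are stated in Section \ref{sec:hard}. It also borrows ideas. Short lists of labels, and colorings of the label set which enforce them, are used in the set cover reduction of Lund and Yannakakis \cite{LY}. Covering all tests by a few proofs is the viewpoint of \cite{GHS}, and the amplification by dispersers follows \cite{Z}.

\section{A motivating example}\label{sec:mot}

In this section we interpret the size of a solution and show that the method of \cite{L} can miss a small one.

In the financial model of \cite[Section 2]{L}, a bank offers a portfolio $x$, and $F(x)$ lists the ways in which a buyer can compensate its risk. A solution can be read as a catalog of portfolios. Every buyer with linear preferences compatible with $C$ finds in it an option that is best possible, and no portfolio in it can be made more flexible. The number $\opt(F)$ is the length of the shortest such catalog. The instances below are general polyhedral problems and are not claimed to arise from this particular model.

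For $N\ge2$ and $i\in[N]=\{1,\dots,N\}$ we set
\[
y^i=(-2i,\,i^2),\qquad \psi_i(y)=iy_1+y_2+i^2,\qquad P_N=\conv\{y^1,\dots,y^N\}+\R^2_+ .
\]
Then
\begin{equation}\label{eq:psi}
\psi_i(y^j)=(i-j)^2 .
\end{equation}
Hence $y^i$ is the only point where $\psi_i$ attains its minimum over $P_N$, and the vertices of $P_N$ are $y^1,\dots,y^N$. The polygon $P_N$ is described by the inequalities $y_1\ge-2N$, $y_2\ge1$ and $\psi_i(y)+\psi_{i+1}(y)\ge1$ for $i<N$.

Given a polytope $X\subseteq\R^n$ and affine functions $\varphi_1,\dots,\varphi_N$, we cut off the vertex $y^i$ by an amount depending on $\varphi_i(x)$:
\begin{equation}\label{eq:F}
F(x)=\begin{cases}\{y\in P_N\mid 2\psi_i(y)\ge\varphi_i(x)\text{ for all }i\in[N]\}&\text{if }x\in X,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
This mapping is polyhedral convex. It is always used with $C=\R^2_+$, and it satisfies $F(x)+C=F(x)$.

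\begin{ex}\label{ex:one}
Let $X=[0,1]$, $\varphi_i(x)=x-i/N$ for $i<N$, and $\varphi_N(x)=1-x$. By Proposition \ref{prop:real} below, $F(x)$ contains $y^N$ only for $x=1$, and it contains $y^i$ with $i<N$ exactly for $x\in[0,i/N]$. Every $x\in[1/N,1]$ is a minimizer, because moving to the right deepens the first cut and moving to the left deepens the last one. So $\{1/N,1\}$ is a solution.

The method of \cite{L} may start at $x=i/N$ for the vertex $y^i$, and it then returns this point. If the vertices are treated in the order $y^N,\dots,y^1$, the rule of \cite{LS} never applies. The output has $N$ elements.
\end{ex}

Here a better choice of starting points is easy to see. We will show that finding a good choice is NP-hard in general.

\section{Solutions as coverings of the vertices}\label{sec:pierce}

In this section we reduce the computation of $\opt(F)$ to a covering problem and determine this problem for the mappings \eqref{eq:F}.

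Return to a general feasible and bounded problem \eqref{eq:p} with vertices $y^1,\dots,y^N$. We call a nonempty set $I\subseteq[N]$ \emph{compatible} if there is some $x$ with $y^i\in F(x)+C$ for all $i\in I$. Let
\begin{equation}\label{eq:H}
y\in F(x)+C\iff Ax+By\le b,
\end{equation}
and denote the rows of $A$ and $B$ by $A_j$ and $B_j$, $j\in[m]$. The following linear program is the one of \cite[Section 2]{Lex}, with several prescribed points instead of one:
\begin{equation}\label{eq:lp}\tag{LP$(I)$}
\max_{x,z^1,\dots,z^m}\ \sum_{j=1}^mB_jz^j\quad\text{s.t.}\quad
\begin{cases}z^j\in F(x)+C,&j\in[m],\\ y^i\in F(x)+C,&i\in I.\end{cases}
\end{equation}

\begin{prop}\label{prop:cover}
Let \eqref{eq:p} be feasible and bounded.
\begin{enumerate}[(i)]
\item A finite set $S\subseteq\dom F$ is an infimizer if and only if every vertex of $\PP$ belongs to $F(x)+C$ for some $x\in S$.
\item A nonempty set $I$ is compatible if and only if \eqref{eq:lp} is feasible. In this case an optimal solution exists, and its $x$-component is a minimizer.
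\item $\opt(F)$ is the smallest number of compatible sets whose union is $[N]$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) If $S$ is an infimizer, each vertex is a convex combination of points from the sets $F(x)+C\subseteq\PP$, $x\in S$. Being a vertex, it equals one of these points. The converse follows from $\PP=\conv\{y^1,\dots,y^N\}+C$.

(ii) The statement about feasibility is clear. We have $B_jc\le0$ for all $c\in C$, and all feasible $z^j$ belong to $\PP$. Thus the objective is bounded above. Let $(x,z^1,\dots,z^m)$ be optimal and assume $F(x')+C\supsetneq F(x)+C$. A point $z$ in the difference of these sets satisfies $B_jz>b_j-A_jx\ge B_jz^j$ for some $j$. Replacing $x$ by $x'$ and $z^j$ by $z$ gives a better feasible point, a contradiction.

(iii) By (i), a solution yields a cover of $[N]$ by at most as many compatible sets. By (ii) and (i), a cover yields a solution with at most as many elements.
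\end{proof}

We write $t^+=\max\{t,0\}$.

\begin{prop}\label{prop:real}
Assume that each $\varphi_i$ is at most $1$ on $X$ and is nonpositive at some point of $X$. Then the mapping \eqref{eq:F} defines a bounded problem with $\dom F=X$ and upper image $P_N$. For all $x,x'\in X$,
\begin{enumerate}[(i)]
\item $y^i\in F(x)$ if and only if $\varphi_i(x)\le0$,
\item $F(x)\supseteq F(x')$ if and only if $\varphi_i(x)^+\le\varphi_i(x')^+$ for all $i\in[N]$.
\end{enumerate}
\end{prop}

\begin{proof}
Statement (i) follows from \eqref{eq:psi}, since $2\psi_j(y^i)\ge2>\varphi_j(x)$ for $j\ne i$. So the upper image contains all $y^i$. It is a convex subset of $P_N$ which is stable under adding $C$, and hence it equals $P_N$.

Fix $x\in X$ and $i$, and choose $j\in[N]$ with $|i-j|=1$. Let $\theta=\varphi_i(x)^+/2\le1/2$ and $y=(1-\theta)y^i+\theta y^j$. By \eqref{eq:psi}, $\psi_i(y)=\theta$ and $\psi_l(y)\ge1-\theta\ge1/2$ for $l\ne i$. Therefore $y\in F(x)$. As $\psi_i\ge0$ on $P_N$, we obtain
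\[
\min_{y\in F(x)}2\psi_i(y)=\varphi_i(x)^+ .
\]
This proves $\dom F=X$ and the ``only if'' part of (ii). The ``if'' part follows from \eqref{eq:F}.
\end{proof}

\begin{rem}\label{rem:col}
Let a graph or hypergraph on $[N]$ be given whose edges have at least two nodes. Take $\varphi_i(x)=x_i$ and
\[
X=\Big\{x\in[0,1]^N\ \Big|\ \sum_{i\in e}x_i\ge1\text{ for all edges }e\Big\}.
\]
A set is compatible exactly if it contains no edge. Hence $\opt(F)$ is the chromatic number.
\end{rem}

\section{What can be done in polynomial time}\label{sec:upper}

In this section we record three upper bounds, which mark the limits of any hardness result. The techniques are standard. For the partition into blocks see, e.g., \cite{Hal}. All logarithms written $\log$ are to the base $2$.

\begin{prop}\label{prop:upper}
Let a feasible and bounded problem \eqref{eq:p} be given by rational inequalities \eqref{eq:H} together with the $N\ge2$ vertices of $\PP$. In polynomial time one can
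\begin{enumerate}[(i)]
\item decide whether $\opt(F)=1$, and find such a solution if there is one,
\item compute a solution with at most $\opt(F)\,\lceil N/\log N\rceil$ elements,
\item compute a solution with at most $\opt(F)\,(1+\ln N)$ elements, provided $n$ is fixed.
\end{enumerate}
\end{prop}

\begin{proof}
By Proposition \ref{prop:cover} it suffices to find covers by compatible sets. For (i), solve \eqref{eq:lp} with $I=[N]$.

(ii) Split $[N]$ into at most $\lceil N/\log N\rceil$ blocks of size at most $s=\lceil\log N\rceil$. In each block, test all subsets for compatibility and compute a smallest cover by dynamic programming over the subsets. This takes at most $2^s$ linear programs and $O(3^s)$ further operations per block. Each block is covered by at most $\opt(F)$ sets.

(iii) For a compatible set $I$, the polyhedron $\{x\mid Ax\le b-By^i,\ i\in I\}$ has a minimal face. This face is an affine space defined by at most $n$ of the $mN$ equations $A_jx=b_j-B_jy^i$. Choose one point in each nonempty affine space of this form and list the vertices contained in its value. We obtain at most $(mN+1)^n$ sets, among which are all maximal compatible sets. Now apply the greedy algorithm for set cover \cite{J}.
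\end{proof}

\section{Hardness for explicitly given problems}\label{sec:hard}

The aim of this section is to prove the main result. We begin with the three cited statements on which it rests.

A \emph{constraint system of arity $D$} over a finite alphabet $\Gamma$ consists of variables with values in $\Gamma$ and a list of constraints. Each constraint involves at least one and at most $D$ variables and is given by its satisfying assignments.

\begin{prop}[Dinur, Fischer, Kindler, Raz and Safra \cite{DFKRS}]\label{prop:pcp}
There are constants $D\in\mathbb N$ and $\beta\in(0,1)$ for which the following task is NP-hard. Given a constraint system of arity $D$ with $M$ constraints, where $M$ is a power of two and $2^{(\log M)^\beta}\le|\Gamma|\le M$, distinguish between the cases:
\begin{enumerate}[(a)]
\item some assignment satisfies all constraints,
\item no assignment satisfies more than $|\Gamma|^{-\beta}M$ constraints.
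\end{enumerate}
\end{prop}

The result in \cite{DFKRS} is stronger. It applies to quadratic equations over a field $\Gamma$ with $\log|\Gamma|$ of order $\sqrt{\log M}$, with the fraction $2/|\Gamma|$ in case (b). Listing some constraints twice makes $M$ a power of two and at most doubles this fraction.

\begin{prop}[Zuckerman \cite{Z}]\label{prop:disp}
For every $\delta\in(0,1)$ there is a constant $\gamma$ with the following property. Given a sufficiently large power of two $M$ and an integer $r$ with $1\le r\le\log M$, one can compute in time polynomial in $M$ a set $V$ with $M\le|V|\le M^\gamma$ and nonempty sets $T(v)\subseteq[M]$, $v\in V$, such that $|T(v)|\le\gamma(\log M)/r$ and
\[
\Big|\bigcup_{v\in W}T(v)\Big|\ge2^{-r}M\qquad\text{for all }W\subseteq V\text{ with }|W|\ge|V|^\delta .
\]
\end{prop}

This is the linear degree disperser of \cite{Z}, with input length of order $\log M$ and with the output truncated to $\log M$ bits.

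\begin{prop}[Li \cite{Li}]\label{prop:ramsey}
For every $k\ge2$ there is a constant $\gamma'$ such that, for all sufficiently large $h$, there is a coloring $c:\{0,1\}^h\times\{0,1\}^h\to[k]$, computable in time polynomial in $h$, which takes all $k$ values on every product $U\times U'$ with $|U|,|U'|\ge2^{(\log h)^{\gamma'}}$.
\end{prop}

The two-source extractor of \cite{Li}, which extends the one of Chattopadhyay and Zuckerman \cite{CZ}, works for polylogarithmic entropy, has a growing number of output bits and has error $h^{-\Omega(1)}$. Its first $\lceil\log k\rceil$ bits therefore take every value on $U\times U'$, and we map these values onto $[k]$.

The reduction works as follows. A point $x$ carries a color and, for each $v\in V$, a list of local assignments for the constraints in $T(v)$. Each vertex inspects $k-1$ of these lists and objects if one of them contains an assignment that it associates with the color of $x$. Lists with one element rule out at most $k-1$ colors, so $k$ points are enough in case (a). In case (b) almost all lists must be long, and a long list is accepted by very few vertices.

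\begin{thm}\label{thm:main}
Let $k\ge2$ and $0<\delta<1-1/k$ be fixed. Consider bounded problems \eqref{eq:p} with $q=2$, $C=\R^2_+$, $F=F(\cdot)+C$ and upper image $P_N$, where $\gr F$ is given by linear inequalities with integer coefficients of absolute value $O(N^2)$. The number of variables and the number of inequalities are polynomial in $N$. It is NP-hard to distinguish between the cases:
\begin{enumerate}[(a)]
\item \eqref{eq:p} has a solution with at most $k$ elements,
\item no value $F(x)$ contains more than $N^{1/k+\delta}$ vertices of the upper image, so that every infimizer has at least $N^{1-1/k-\delta}$ elements.
\end{enumerate}
\end{thm}

\begin{proof}
Take a constraint system as in Proposition \ref{prop:pcp} and number its constraints by $[M]$. We may assume that every variable occurs in a constraint and that $M$ is larger than any required constant, since bounded instances can be decided directly.

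\medskip\noindent\emph{Parameters.}
Let $r=\lfloor\frac\beta2\log|\Gamma|\rfloor$. For large $M$ we have $r\ge\frac\beta4\log|\Gamma|\ge1$. Proposition \ref{prop:disp} provides $V$ and the sets $T(v)$. Let $Z_v$ be the set of variables occurring in the constraints of $T(v)$. Let $\Sigma_v$ be the set of all assignments $\sigma:Z_v\to\Gamma$ which satisfy all these constraints. We have
\[
|\Sigma_v|\le|\Gamma|^{|Z_v|}\le|\Gamma|^{D\gamma(\log M)/r}\le M^{4D\gamma/\beta},
\]
so these sets can be listed in polynomial time.

Set $N=|V|^k$ and identify $[N]$ with $V^k$. Choose $h$ of order $\log M$ with $2^h\ge N$ and $2^h\ge|\Sigma_v|$ for all $v$. We regard $[N]$ and each $\Sigma_v$ as subsets of $\{0,1\}^h$. Let $c$ be the coloring of Proposition \ref{prop:ramsey} and let $\ell=\lceil2^{(\log h)^{\gamma'}}\rceil$. Since $\log\ell$ is bounded by a power of $\log\log M$, whereas $\log|\Gamma|\ge(\log M)^\beta$, for large $M$ we have
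\begin{equation}\label{eq:ell}
\ell^D<|\Gamma|^{\beta/2},\qquad 2\le\ell\le|V|^\delta .
\end{equation}

\medskip\noindent\emph{The problem.}
The vector $x$ has the components
\[
\nu_i,\qquad\lambda_\kappa,\qquad u_\kappa(z,a),\qquad p_\kappa(v,\sigma),
\]
where $i\in[N]$, $\kappa\in[k]$, $z$ is a variable of the constraint system, $a\in\Gamma$, $v\in V$ and $\sigma\in\Sigma_v$. Let $X$ consist of all $x\ge0$ satisfying
\begin{align}
\sum_{i}\nu_i+\sum_\kappa\lambda_\kappa&=1,\label{eq:x1}\\
\sum_{a}u_\kappa(z,a)&=\lambda_\kappa&&\text{for all }\kappa,\ z,\label{eq:x2}\\
\sum_{\sigma\in\Sigma_v:\ \sigma(z)=a}p_\kappa(v,\sigma)&=u_\kappa(z,a)&&\text{for all }\kappa,\ v,\ z\in Z_v,\ a.\label{eq:x3}
\end{align}
Since $Z_v\ne\emptyset$, equations \eqref{eq:x2} and \eqref{eq:x3} imply
\begin{equation}\label{eq:x4}
\sum_{\sigma\in\Sigma_v}p_\kappa(v,\sigma)=\lambda_\kappa .
\end{equation}
In particular, $X$ is a polytope. For $i=(v_1,\dots,v_k)\in[N]$ define
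\begin{equation}\label{eq:phi}
\varphi_i(x)=\frac1k\Big(\sum_{j\ne i}\nu_j+\sum_{\tau=1}^{k-1}\ \sum_{\sigma\in\Sigma_{v_\tau}}p_{c(i,\sigma)}(v_\tau,\sigma)\Big).
\end{equation}
The last component $v_k$ of $i$ enters the double sum only through the coloring. By \eqref{eq:x1} and \eqref{eq:x4}, we have $0\le\varphi_i\le1$ on $X$. The point with $\nu_i=1$ and all other components zero belongs to $X$, and $\varphi_i$ vanishes there.

Let $F$ be given by \eqref{eq:F}. By Proposition \ref{prop:real}, the upper image is $P_N$, and $y^i\in F(x)$ holds for $x\in X$ exactly if $\varphi_i(x)=0$. After multiplying the inequalities $2\psi_i(y)\ge\varphi_i(x)$ by $k$, all coefficients are integers of absolute value $O(N^2)$. The construction takes time polynomial in $M$, and $M\le N$.

\medskip\noindent\emph{Case (a).}
Let $\alpha$ be an assignment satisfying all constraints, and let $\sigma_v\in\Sigma_v$ be its restriction to $Z_v$. For $\kappa\in[k]$, define $x^\kappa\in X$ by
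\[
\lambda_\kappa=u_\kappa(z,\alpha(z))=p_\kappa(v,\sigma_v)=1\qquad\text{for all }z\text{ and }v,
\]
with all other components zero. Given $i=(v_1,\dots,v_k)$, some color $\kappa$ differs from the $k-1$ colors $c(i,\sigma_{v_1}),\dots,c(i,\sigma_{v_{k-1}})$. For this $\kappa$, every term in \eqref{eq:phi} vanishes at $x^\kappa$, and so $y^i\in F(x^\kappa)$. Proposition \ref{prop:cover} yields $\opt(F)\le k$.

\medskip\noindent\emph{Case (b).}
Fix $x\in X$ and let $I=\{i\mid\varphi_i(x)=0\}$. We have to show that $|I|\le N^{1/k+\delta}$, and we may assume $|I|\ge2$. Then all $\nu_j$ vanish by \eqref{eq:phi}. By \eqref{eq:x1} we can fix a color $\kappa$ with $\lambda_\kappa>0$. Consider the lists
\[
L_v=\{\sigma\in\Sigma_v\mid p_\kappa(v,\sigma)>0\},\qquad K_z=\{a\in\Gamma\mid u_\kappa(z,a)>0\}.
\]
They are nonempty by \eqref{eq:x4} and \eqref{eq:x2}, and \eqref{eq:x3} gives
\begin{equation}\label{eq:proj}
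K_z=\{\sigma(z)\mid\sigma\in L_v\}\qquad\text{for all }v\in V,\ z\in Z_v .
\end{equation}
Let $W=\{v\in V\mid|L_v|<\ell\}$. We claim that
\begin{equation}\label{eq:W}
|W|<|V|^\delta .
\end{equation}
Assume the contrary. By Proposition \ref{prop:disp}, the sets $T(v)$, $v\in W$, together contain at least $2^{-r}M\ge|\Gamma|^{-\beta/2}M$ constraints. Assign to each variable $z$, independently, a uniformly random element of $K_z$. Consider a constraint in $T(v)$ with $v\in W$, and pick some $\sigma\in L_v$. This $\sigma$ satisfies the constraint. By \eqref{eq:proj}, each of the at most $D$ variables $z$ of the constraint has $\sigma(z)\in K_z$ and $|K_z|<\ell$. So the random assignment satisfies the constraint with probability at least $\ell^{-D}$. By \eqref{eq:ell}, the expected number of satisfied constraints is at least
\[
\ell^{-D}|\Gamma|^{-\beta/2}M>|\Gamma|^{-\beta}M .
\]
This contradicts case (b) of Proposition \ref{prop:pcp} and proves \eqref{eq:W}.

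For $v\in V\setminus W$, let $I_v$ be the set of all $i=(v_1,\dots,v_k)\in I$ with $v\in\{v_1,\dots,v_{k-1}\}$. If $i\in I_v$ and $\sigma\in L_v$, then $c(i,\sigma)\ne\kappa$. Otherwise the positive term $p_\kappa(v,\sigma)$ would occur in \eqref{eq:phi}. Thus $c$ misses a color on $I_v\times L_v$. Since $|L_v|\ge\ell$, Proposition \ref{prop:ramsey} implies $|I_v|<\ell$.

Every element of $I$ belongs to $W^{k-1}\times V$ or to one of the sets $I_v$. Using \eqref{eq:W} and \eqref{eq:ell}, we conclude that
\[
|I|\le|W|^{k-1}|V|+\ell\,|V|\le2\,|V|^{1+(k-1)\delta}\le|V|^{1+k\delta}=N^{1/k+\delta}.
\]
By Proposition \ref{prop:cover}(i), every infimizer has at least $N/N^{1/k+\delta}$ elements.
\end{proof}

\begin{cor}\label{cor:main}
Assume $\mathrm P\ne\mathrm{NP}$ and consider problems of the form in Theorem \ref{thm:main}.
\begin{enumerate}[(i)]
\item For fixed $k\ge2$ and $0<\delta<1-1/k$, no polynomial-time algorithm returns an infimizer with fewer than $N^{1-1/k-\delta}$ elements for all problems with $\opt(F)\le k$ and $N$ large.
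\item For fixed $\delta\in(0,1)$, no polynomial-time algorithm returns a solution with at most $N^{1-\delta}\opt(F)$ elements for all problems with $\opt(F)\le\lceil2/\delta\rceil$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Run such an algorithm within its time bound on an instance from Theorem \ref{thm:main}. Check whether the output has fewer than $N^{1-1/k-\delta}$ elements and whether its values contain all vertices. The check succeeds in case (a) and fails in case (b).

(ii) Let $k=\lceil2/\delta\rceil$. For large $N$ we have $kN^{1-\delta}<N^{1-1/k-\delta/4}$, so (i) applies with $\delta/4$ in place of $\delta$.
\end{proof}

By Proposition \ref{prop:upper}, the restrictions in these statements are needed. If $\mathrm P\ne\mathrm{NP}$, there is no such hardness for $k=1$ or for fixed $n$, and the ratio $N^{1-\delta}$ cannot be replaced by $\lceil N/\log N\rceil$.

\section{Extension to unbounded problems}\label{sec:unb}

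In this section we show that the directions in a solution are equally hard to choose.

Let $G$ be the recession mapping of $F$, whose graph is the recession cone of $\gr F$. Following \cite{Lex,L}, a solution of a not necessarily bounded problem is a pair of finite sets $\emptyset\ne\bar S\subseteq\dom F$ and $\hat S\subseteq\dom G\setminus\{0\}$ with
\begin{equation}\label{eq:inf}
\PP\subseteq C+\conv\bigcup_{x\in\bar S}F(x)+\cone\bigcup_{x\in\hat S}G(x),
\end{equation}
where $\bar S$ consists of minimizers for $F$ and $\hat S$ consists of minimizers for $G$. The method of \cite{L} computes one element of $\hat S$ for every direction outside $C$ in a representation of $\PP$ by points and directions.

\begin{cor}\label{cor:unb}
Let $k\ge2$ and $0<\delta<1-1/k$ be fixed. Consider problems with $q=3$ and ordering cone $\{0\}\times\R^2_+$, whose graph is given by inequalities and whose upper image is a pointed cone with $N$ given extreme rays outside the ordering cone. It is NP-hard to distinguish between the cases:
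\begin{enumerate}[(a)]
\item there is a solution with $|\bar S|=1$ and $|\hat S|\le k$,
\item solutions exist, and all of them satisfy $|\hat S|\ge N^{1-1/k-\delta}$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $F$ be a mapping from the proof of Theorem \ref{thm:main}, with $\gr F=\{(x,y)\mid Ax+By\le b\}$. Set $C'=\{0\}\times\R^2_+$ and
\[
F'(t,x)=\{(t,y)\mid t\ge0,\ Ax+By\le tb\}.
\]
The graph of $F'$ is a cone, so $F'$ is its own recession mapping. For $t>0$ we have $F'(t,x)=\{t\}\times tF(x/t)$. Since $X$ is bounded, the only point of $\dom F'$ with $t=0$ is the origin, and $F'(0,0)=C'$. The upper image is
\[
\QQ=C'+\cone\{(1,y^i)\mid i\in[N]\},
\]
and its extreme rays outside $C'$ are generated by the $N$ vectors $(1,y^i)$.

Values belonging to different $t$ are disjoint. Hence the origin is a minimizer for $F'$, and $(t,x)$ with $t>0$ is a minimizer for $F'$ exactly if $x/t$ is one for $F$. A solution $S$ for $F$ therefore gives the solution $(\{0\},\{1\}\times S)$ for $F'$.

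Conversely, let $(\bar S,\hat S)$ be a solution for $F'$. Each nonempty value of $F'$ is the sum of a polytope and $C'$. Passing to recession cones in \eqref{eq:inf} thus gives
\[
\QQ=C'+\cone\bigcup_{(t,x)\in\hat S}F'(t,x).
\]
Intersecting with the plane where the first coordinate equals $1$, we see that $\{x/t\mid(t,x)\in\hat S\}$ is an infimizer for $F$. The claim now follows from Theorem \ref{thm:main}.
\end{proof}

\section{Graphs given by an oracle}\label{sec:oracle}

In this last section we restrict the access to the graph and obtain a stronger bound without any complexity assumption. A \emph{separation oracle} for $\gr F$ receives a point $(x,y)$. It either confirms that the point belongs to $\gr F$ or returns a valid inequality violated by the point. For rational polyhedra whose inequalities have polynomial encoding length, a linear program of polynomial size over finitely many copies of $\gr F$ can be solved with polynomially many calls \cite{GLS}. The proof hides a random set from the algorithm, as is common in oracle lower bounds, see, e.g., \cite{JK}.

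\begin{thm}\label{thm:oracle}
Let $1\le s<N$ be integers. Consider a possibly randomized algorithm which knows the upper image and otherwise accesses $F$ only through at most $T$ calls of a separation oracle. There are a bounded problem with $n=N$, $q=2$, $C=\R^2_+$, upper image $P_N$ and $\opt(F)\le2$, and a separation oracle for its graph, such that the algorithm returns an infimizer with fewer than $N/s$ elements with probability at most $(T+N)2^{-s}$.
\end{thm}

\begin{proof}
For $\chi\in\{0,1\}^N$, let $X^\chi$ be the set of all $x\in[0,1]^N$ satisfying
\begin{equation}\label{eq:J}
\sum_{j\in J}x_j\ge1
\end{equation}
for every $J\subseteq[N]$ with $|J|=s+1$ on which $\chi$ is not constant. Define $F^\chi$ by \eqref{eq:F} with $X=X^\chi$ and $\varphi_i(x)=x_i$. Both $\chi$ and $(1,\dots,1)-\chi$ belong to $X^\chi$, and every coordinate vanishes at one of them. Propositions \ref{prop:real} and \ref{prop:cover} show that the upper image is $P_N$ and that $\opt(F^\chi)\le2$.

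For $x\in\R^N$, let $J(x)$ be the index set of the $s+1$ smallest coordinates, with ties broken by index. We first describe a reference oracle that does not depend on $\chi$. It checks the inequalities of $\gr F^\chi$ other than \eqref{eq:J} and returns a violated one if possible. Otherwise it checks \eqref{eq:J} for $J=J(x)$. It returns this inequality if it is violated, and it confirms membership if not. This answer is correct for $F^\chi$ whenever $\chi$ is not constant on $J(x)$. The true oracle gives the same answer in that case and an arbitrary correct answer otherwise.

Fix the random choices of the algorithm and run it with the reference oracle for at most $T$ calls. Collect the $x$-components of the queries. If the run ends with fewer than $N/s$ output points, collect these as well. We obtain at most $T+N$ points, none of which depends on $\chi$.

Now draw $\chi$ uniformly at random. It is constant on a given set of size $s+1$ with probability $2^{-s}$. So, with probability at least $1-(T+N)2^{-s}$, it is nonconstant on $J(x)$ for all collected points $x$. In this event the true run coincides with the reference run. Every collected point in $\dom F^\chi=X^\chi$ then satisfies \eqref{eq:J} for $J=J(x)$ and has at most $s$ zero coordinates. Its value contains at most $s$ vertices, so an output with fewer than $N/s$ points is not an infimizer. Averaging over the random choices of the algorithm, we find a $\chi$ with the stated property.
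\end{proof}

If $T$ is polynomial in $N$, the choice $s=\lceil\log(T+N)\rceil+2$ shows that $\Omega(N/\log N)$ elements are needed for success with probability more than $1/4$. This order is attained on the family $F^\chi$. Indeed, by Proposition \ref{prop:real}, the linear program
\[
\min\sum_{i\in[N]}x_i\quad\text{s.t.}\quad x\in X^\chi,\quad x_i=0\text{ for }i\in I
\]
tests whether $I$ is compatible and, if so, yields a minimizer. It can be solved with polynomially many oracle calls \cite{GLS}. The block method of Proposition \ref{prop:upper}(ii) then returns a solution with at most $2\lceil N/\log N\rceil$ elements.

\section{Conclusions}

Computing one minimizer per vertex, as in \cite{L}, can produce a solution that is far larger than necessary. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees a saving by a fixed power of $N$ on all problems with constant $\opt(F)$, even for values in the plane. With polynomially many calls of a separation oracle, a factor of order $\log N$ is the most one can guarantee, already for $\opt(F)\le2$.

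For explicitly given problems and one fixed $k\ge2$, a gap remains between the lower bound $N^{1-1/k-\delta}$ and the upper bound $O(N/\log N)$. In particular, we do not know whether the exponent $1/2$ for solutions with two elements can be raised.

\end{document}
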